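# Phase transitions in $L^p$ oracle inequalities on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a data-driven procedure can match the best of several given functions under $L^p$ loss, $1<p<\infty$, in regression on $\mathbb S^d$ with uniform design and Gaussian errors. The regression function ranges over a bounded Besov ball with integrability $r\ge p$ and smoothness $s>\max(d/r,d/6)$. For every remainder $n^{-\gamma}$, apart from finitely many critical values of $\gamma$, we determine the best leading constant in the oracle inequality. We do so for selection between two functions and for aggregation of polynomially many functions of polynomially bounded size. Both constants are step functions of $\gamma$. Until they become infinite, they jump at $s/\{2s+d(1-1/k)\}$ for each odd $k$ with $3\le k\le p$. The steps are attained through $U$-statistics of order at most $p$. As an application, the ideal global needlet threshold can be matched with constant arbitrarily close to one, and with a remainder polynomially below the minimax rate, if and only if $p$ is an even integer.

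## 1. Introduction

The aim of this paper is to find the optimal leading constants in oracle inequalities for the $L^p$ loss on the sphere. We observe independent pairs
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i$ has the uniform probability distribution $\mu$ on $\mathbb S^d$ and $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$, $\sigma_\varepsilon>0$, is independent of $X_i$. Norms of functions refer to $\mu$.

Let $\psi_{J,l}$ be the needlets with scale parameter $B>1$, and let $\hat\beta_{J,l}=n^{-1}\sum_iY_i\psi_{J,l}(X_i)$. A global thresholding estimator keeps or discards whole resolution levels. With $J_n=\lfloor\log_Bn^{1/d}\rfloor$ and $\tau\subset\{0,\dots,J_n\}$, it has the form
$$\hat f_\tau=\sum_{J\in\tau}\sum_l\hat\beta_{J,l}\psi_{J,l}.$$
The risk of the ideal choice of levels is
$$\mathcal O_n(f)=\min_\tau\big(\mathrm E\|\hat f_\tau-f\|_p^p\big)^{1/p}.$$

Durastanti [9] chooses $\tau$ by means of a $U$-statistic of order $p$ when $p$ is even, and by interpolation otherwise, with the aim of reaching the minimax rate. For $p=2$ such a statistic yields an unbiased comparison of risks, which is the classical route to oracle inequalities with constant one. This raises three questions. Is constant one possible for other $p$? Is $p$ the right order for the statistic? Is the role of even $p$ a feature of the method or of the problem? We answer them by solving the underlying problem of choosing among given functions.

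### 1.1. An overview of the literature

Global thresholding goes back to Efromovich [10] for $p=2$ and to Kerkyacharian, Picard and Tribouley [16] for the $L^p$ loss. Needlets are due to Narcowich, Petrushev and Ward [20], and were applied to adaptive estimation on the sphere in [2, 9, 19].

Under the $L^2$ loss, arbitrary functions can be aggregated with leading constant one [23]. For $L^1$ density estimation, Devroye and Lugosi [8] obtained the constant 3. Bousquet, Kane and Moran [3] showed that 3 is optimal for selection and 2 for unrestricted estimators; see [1, 4, 14] for later work on the sample size and running time. For general $p$, Goldenshluger [12] obtained the constant 3 in white noise, and showed that for $p>2$ the remainder cannot be parametric in general. Lacour, Massart and Rivoirard [17] study penalized model selection for weighted $\ell_p$ losses.

The parity of $p$ is known to matter when the norm $\|f\|_p$ itself is estimated; see Lepski, Nemirovski and Spokoiny [18] and Han, Jiao and Mukherjee [13]. It also matters in tolerant testing [15], whose $\ell_1$ case is studied in [6].

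### 1.2. Main results

Throughout the paper,
$$1<p<\infty,\qquad p\le r\le\infty,\qquad s>\max(d/r,d/6).$$
The function $f$ belongs to $\mathcal B$, the set of functions bounded by $R>0$ in a ball of the Besov space $B^s_{r,\infty}$ (Section 2.2). Put
$$\gamma_k=\frac{s}{2s+d(1-1/k)},\qquad\gamma_\infty=\frac s{2s+d},\qquad\gamma_*=\min\Big\{\frac12,\ \frac{s-d/r+d/p}{2(s-d/r)+d}\Big\}.$$
Thus $n^{-\gamma_\infty}$ is the minimax rate, $\gamma_k$ decreases from $\gamma_1=1/2$ to $\gamma_\infty$, and $\gamma_*>\gamma_\infty$. For $p\ge2$ we have $\gamma_*\ge\gamma_{p/2}$.

Fix $Q\ge1$. A *dictionary* consists of $M\le n^Q$ known functions $g_1,\dots,g_M$ with $\|g_i\|_\infty\le n^Q$. No smoothness is required of them. Given $\gamma>0$, we ask for a procedure $\hat f$ such that
$$\Pr\Big\{\|\hat f-f\|_p\le K\min_i\|g_i-f\|_p+n^{-\gamma}\Big\}\to1\tag{1}$$
uniformly over $f\in\mathcal B$ and over dictionaries. The procedure may depend on the dictionary and on all the parameters. We distinguish two problems.

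* *Selection.* $\lambda^*(\gamma)$ is the infimum of the possible $K\ge0$ when $M=2$ and $\hat f\in\{g_1,g_2\}$. This is the decision to keep or discard one component.
* *Aggregation.* $\kappa^*(\gamma)$ is the infimum of the possible $K\ge0$ when the dictionary and $\hat f$ are arbitrary.

The answers come from two moment problems. Write $\xi\sim_k\xi'$ if $\xi$ and $\xi'$ are bounded real random variables with the same moments of orders $1,\dots,k$. Define
$$\lambda_{p,k}=\sup_{\xi\sim_k\xi'}\min\Big\{\frac{\|\xi+1\|_p}{\|\xi-1\|_p},\frac{\|\xi'-1\|_p}{\|\xi'+1\|_p}\Big\},$$
$$\kappa_{p,k}=\sup_{\xi\sim_k\xi'}\ \sup_{z'<0<z}\ \min\Big\{\frac{\|\xi\|_p}{\|\xi-z\|_p},\frac{\|\xi'\|_p}{\|\xi'-z'\|_p}\Big\}.$$

**Theorem 1.1.**

1. *If $\gamma<\gamma_\infty$, then $\lambda^*(\gamma)=1$ and $\kappa^*(\gamma)=0$.*
2. *Let $\gamma_\infty<\gamma<\gamma_*$, with $\gamma\notin\{\gamma_1,\dots,\gamma_{\lfloor p\rfloor}\}$. Let $k$ be the largest integer such that $k\le p$ and $\gamma<\gamma_k$. Then*
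$$\lambda^*(\gamma)=\lambda_{p,k},\qquad\kappa^*(\gamma)=\kappa_{p,k}.$$
3. *If $\gamma>\gamma_*$, then $\lambda^*(\gamma)=\kappa^*(\gamma)=\infty$.*

By Proposition 2.1 below, both $\lambda_{p,k}$ and $\kappa_{p,k}$ decrease strictly at every odd $k$ with $3\le k\le p$. Hence both optimal constants jump at each such $\gamma_k$ that is smaller than $\gamma_*$. This includes all those with $k>p/2$, so the number of phase transitions grows linearly with $p$.

For global thresholding we obtain the following result.

**Theorem 1.2.** *Consider the inequality*
$$\big(\mathrm E\|\tilde f-f\|_p^p\big)^{1/p}\le K\,\mathcal O_n(f)+n^{-\gamma}\qquad\text{for all }f\in\mathcal B.\tag{2}$$

1. *Let $k\le p$ be a positive integer and $\gamma<\min(\gamma_k,\gamma_*)$. If $K>\kappa_{p,k}$, some estimator satisfies (2) for all large $n$. If $K^p>2\lambda_{p,k}^p-1$, so does a global thresholding estimator whose coefficients are computed from $n-\lfloor n/\ln n\rfloor$ observations. In particular, if $p$ is even and $\gamma<\gamma_{p-1}$, global thresholding achieves every $K>1$.*
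2. *Suppose that $p\ge4$ is even and $\gamma>\gamma_{p-1}$, or that $p$ is not an even integer and $\gamma>\gamma_\infty$. Then there is $K>1$ such that, for all large $n$, no estimator satisfies (2).*

### 1.3. Comparison with other results

The constants in [3, 8, 12] hold without any regularity of $f$. Theorem 1.1 shows how the optimal constant falls as the regularity, the sample size and the required accuracy make more moments of the error accessible. On the step $k\le2$ the aggregation constant is a classical quantity, Franchetti's constant [11, 22]. The main content of the theorem lies in the higher steps and in the location of the transitions.

Theorem 1.2 shows that the parity of $p$ belongs to the problem. For $\gamma<\gamma_\infty$, inequality (2) is trivial, because the remainder exceeds the minimax rate. So when $p$ is not even, constant one is lost as soon as the remainder is polynomially below that rate.

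For even $p$ the right order of the $U$-statistic is $p-1$. The critical exponent $\gamma_{p-1}$ exceeds the exponent $\gamma_p$ found in [18], in the univariate white noise model, for estimating the norm. Losses can therefore be compared at a finer scale than that at which they can be estimated.

We use several known devices. Products of independent linear estimators are a decoupled form of the statistics in [9, 16]. Priors with matching moments, their duality with polynomial approximation, and the Hermite expansion come from [5, 18]. The use of the minimax theorem for aggregation follows [3], and we combine it with subsampling in the spirit of Maurey's empirical method.

Our results have some limits. The critical values of $\gamma$ are not treated. The aggregate is not computationally efficient. For selection among more than two functions, and for (2) outside the range of constant one, we give bounds rather than the exact constant. We do not know whether $\kappa_{p,k}$ also decreases at even $k\ge4$.

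### 1.4. Plan of the paper

Section 2 recalls needlets and studies the two moment problems. Section 3 describes the procedures and the least favourable priors. Section 4 gives explicit values, and Section 5 contains the proofs.

## 2. Preliminaries

Constants $C,c>0$ may depend on all fixed parameters, but not on $n$, $f$ or the dictionary.

### 2.1. Spherical needlets

Let $\varphi$ be smooth and non-increasing, equal to 1 on $[0,1]$ and to 0 on $[B,\infty)$, with $(\varphi-\varphi(B\,\cdot))^{1/2}$ smooth. Let $P_\ell(x,y)$ be the kernel of the projection onto spherical harmonics of degree $\ell$. Denote by $V_J$ the operator with kernel
$$V_J(x,y)=\sum_{\ell\ge0}\varphi(\ell/B^J)P_\ell(x,y).$$
It reproduces polynomials of degree at most $B^J$. The needlets satisfy
$$\sum_l\psi_{J,l}(x)\psi_{J,l}(y)=V_J(x,y)-V_{J-1}(x,y).$$
We set $V_{-1}=0$, so that the lowest level contains the constants.

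We use the following standard estimates [7, 20]:
$$\sup_x\|V_J(x,\cdot)\|_1\le C,\qquad|V_J(x,y)|\le CB^{Jd},\tag{3}$$
$$\|F-V_JF\|_\infty\le C_mB^{-Jm}\|F\|_{C^m},\qquad\|\psi_{J,l}\|_q\asymp B^{Jd(1/2-1/q)}.\tag{4}$$
The last one holds for $1\le q\le\infty$ and large $J$.

### 2.2. Besov balls

We set
$$\mathcal B=\big\{f:\ \|f\|_\infty\le R,\ \ \|f-V_Jf\|_r\le RB^{-Js}\text{ for all }J\ge0\big\}.$$
Since $r\ge p$, this set is totally bounded in $L^p$.

### 2.3. The two moment problems

Put $\Phi(y)=|y|^{p-1}\operatorname{sgn}y$. The *$p$-mean* of $\xi$ is the unique minimizer of the strictly convex function $t\mapsto\mathrm E|\xi-t|^p$. For a measure $\nu$ on $\mathbb R$ we write $\nu F=\int F\,d\nu$, and $\check\nu$ for its reflection. Let
$$D(y)=|y+1|^p-|y-1|^p,\qquad S(y)=|y+1|^p+|y-1|^p,$$
and let
$$\theta_{p,k}=\min_{\deg T\le k}\ \sup_{y\in\mathbb R}\frac{|D(y)-T(y)|}{S(y)}$$
be the error of best weighted approximation of $D$ by polynomials. By symmetrization, the minimizer can be taken odd.

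**Proposition 2.1.** *Let $k\ge1$.*

1. *We have $\theta_{p,k}<1$ and $\lambda_{p,k}^p=(1+\theta_{p,k})/(1-\theta_{p,k})$. In particular, $\lambda_{p,k}=\lambda_{p,k-1}$ for even $k$.*
2. *We have $\kappa_{p,1}=\kappa_{p,2}=C_p$, where $C_p=\sup_\xi\|\xi-\mathrm E\xi\|_p/\|\xi\|_p\le2$ is Franchetti's constant.*
3. *Both $\lambda_{p,k}$ and $\kappa_{p,k}$ are at least 1, non-increasing in $k$, and constant for $k\ge\lfloor p\rfloor$.*
4. *If $p$ is even and $k\ge p-1$, both equal 1. Otherwise both exceed 1, and there is a bounded $\xi_0$ with $p$-mean $-1$ whose odd moments of order at most $k$ vanish.*
5. *If $k$ is odd and $3\le k\le p$, then $\lambda_{p,k}<\lambda_{p,k-1}$ and $\kappa_{p,k}<\kappa_{p,k-1}$.*

The next two lemmas are needed for aggregation.

**Lemma 2.2.** *Let $\nu_1,\dots,\nu_m$ be compactly supported finite measures on $\mathbb R$ with equal mass. Let $a>0$ and $|z_1|,\dots,|z_m|\le a$. Then there is $t\in\mathbb R$ such that*
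$$\sum_l\nu_l|y-t|^p\le\kappa_{p,k}^p\sum_l\nu_l|y-z_l|^p+C\sum_l\sum_{j=1}^ka^{p-j}|\nu_ly^j-\nu_1y^j|,$$
*where $C$ depends only on $p,k,m$.*

**Lemma 2.3.** *For independent copies $W_1,\dots,W_m$ of a bounded real random variable $W$,*
$$\mathrm E\min_t\frac1m\sum_l|W_l-t|^p\ge\big(1-Cm^{-1/\max(p,2)}\big)\min_t\mathrm E|W-t|^p,$$
*where $C$ depends only on $p$.*

## 3. Selection and aggregation with spherical needlets

In Sections 3.1–3.3 we fix an integer $1\le k\le p$ and an exponent $0<\gamma<\min(\gamma_k,\gamma_*)$. We put $\delta=n^{-\gamma}$. An event holds *with high probability* if its probability is at least $1-n^{-Q'}$ for large $n$, where $Q'$ is any constant fixed in advance.

### 3.1. The $U$-statistics

Consider a measurable set $A$, a number $a\ge\delta$, a bounded function $g$, a function $\omega$ with $|\omega|\le1$, and an order $1\le j\le k$. We want to estimate
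$$I(f)=a^{p-j}\int_A\omega\,(f-g)^j\,d\mu.$$
The natural scale of this functional is
$$\Delta(f)^p=\delta^p+a^p\mu(A)+\|f-g\|_p^p.$$

The resolution has to depend on the amplitude $a$. Write $a=\delta n^x$ and put
$$x_*=\frac{\gamma d/p}{s-d/r+d/p},\qquad y(x)=\frac ds\Big\{\gamma-\Big(1-\frac pr\Big)\min(x,x_*)\Big\}.$$
Then $y(x)\ge y(x_*)=px_*>0$. For a small constant $\eta_0>0$, let $J$ be the first level with $B^{Jd}\ge n^{y(x)+\eta_0d/s}$.

Split the sample into $\lceil C\ln n\rceil$ groups of $k$ blocks, each block of size $n'\asymp n/\ln n$. Within a group, let $\hat f^{(l)}=\frac1{n'}\sum_iY_iV_J(\cdot,X_i)$ be computed from the $l$th block, and form
$$U=a^{p-j}\int_A\omega\prod_{l=1}^j(\hat f^{(l)}-g)\,d\mu.$$
Let $\hat I$ be the median of $U$ over the groups.

**Proposition 3.1.** *If $\eta_0$ is small enough, there is $\eta>0$ such that, for each choice of $A,a,g,\omega,j$ and $f\in\mathcal B$, with high probability*
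$$|\hat I-I(f)|\le n^{-\eta}\Delta(f)^p.$$
*The probability bound is uniform over these choices.*

### 3.2. The selection rule

Let $\mathcal L_i=\|g_i-f\|_p^p$, and let $T$ be an odd polynomial attaining $\theta_{p,k}$. For $i<i'$ put $g=(g_i+g_{i'})/2$ and $u=(g_{i'}-g_i)/2$. We use
$$\int_{\{|u|>\delta\}}|u|^p\,T\Big(\frac{f-g}u\Big)d\mu\tag{5}$$
as a proxy for $\mathcal L_i-\mathcal L_{i'}$.

Split the domain into the $O(\ln n)$ sets $A=\{a/2<|u|\le a\}$, with $a=2\delta,4\delta,\dots$. Then (5) is a linear combination, with bounded coefficients, of functionals $I(f)$ with $\omega=|u|^pu^{-j}a^{j-p}$ on $A$. Here $|\omega|\le1$ because $j\le p$.

Let $\hat T_{ii'}$ be the corresponding combination of the $\hat I$. Set $\hat T_{i'i}=-\hat T_{ii'}$ and $\hat T_{ii}=0$. We select the first index $\hat\imath$ that minimizes $\max_{i'}\hat T_{ii'}$.

**Proposition 3.2.** *If $M=2$ and $K>\lambda_{p,k}$, or if $M\le n^Q$ and $K^p>2\lambda_{p,k}^p-1$, then with high probability*
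$$\|g_{\hat\imath}-f\|_p\le K\min_i\|g_i-f\|_p+C\delta.$$

### 3.3. The aggregate

Fix a large integer $m$ and a small $\epsilon'>0$. For each $m$-tuple $(i_1,\dots,i_m)$ of indices, put
$$g=g_{i_1},\qquad z(x)=\big(g_{i_l}(x)-g(x)\big)_{l\le m}.$$
Partition $\{|z|_\infty>\delta\}$ into $O(\ln n)$ sets $A$ with the following two properties. On $A$ we have $a/2<|z|_\infty\le a$ for some $a\in\{2\delta,4\delta,\dots\}$. Moreover $|z-z^A|_\infty\le\epsilon'a$ on $A$, for a constant vector $z^A$ with $|z^A|_\infty\le a$.

Compute $\hat I$ with $\omega=1$ for all tuples, all sets $A$ and all $j\le k$. Let $\mathcal N$ be a finite $n^{-\eta}\delta$-net of $\mathcal B$ in $L^p$. Define
$$\mathcal P=\big\{h\in\mathcal N:\ |\hat I-I(h)|\le n^{-\eta/2}\Delta(h)^p\text{ for all these functionals}\big\}.$$
Let $\hat f$ be the first element of a fixed dense sequence in $L^p$ that minimizes
$$t\mapsto\max_{h\in\mathcal P}\Big\{\|t-h\|_p^p-K^p\min_i\|g_i-h\|_p^p\Big\}\tag{6}$$
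to within $\delta^p$. If $\mathcal P$ is empty, put $\hat f=0$.

**Proposition 3.3.** *For every $K>\kappa_{p,k}$ one can choose $m$ and $\epsilon'$ so that, with high probability,*
$$\|\hat f-f\|_p\le K\min_i\|g_i-f\|_p+C\delta.$$

**Remark 3.1.** Propositions 3.1–3.3 use only that the errors are centred and have bounded variance, conditionally on the design. They do not use the condition $s>d/6$. That condition ensures that the cells in the next construction contain many observations.

### 3.4. The least favourable priors

**Proposition 3.4.** *Let $L\ge2$, $\xi\sim_L\xi'$, $\gamma>\gamma_{L+1}$ and $\epsilon>0$. For large $n$ there are numbers $\delta_n$ with $n^{-\gamma}+n^{-1/2}=o(\delta_n)$, and priors $\Pi,\Pi'$ on $\mathcal B$ under which $\|f\|_\infty\le C\delta_n$, with the following properties.*

1. *The total variation distance between the laws of the data under $\Pi$ and under $\Pi'$ tends to zero.*
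2. *Under $\Pi$, for each real $z$,*
$$\big|\delta_n^{-p}\|f-\delta_nz\|_p^p-\mathrm E|\xi-z|^p\big|\le C_z\epsilon+o_P(1),\qquad\|V_0f-\delta_n\mathrm E\xi\|_p=o_P(\delta_n),$$
*where $C_z$ does not depend on $\epsilon$. The same holds under $\Pi'$ with $\xi'$.*
3. *For $w\in[0,1]$, uniformly over estimators $\hat f$,*
$$\frac{w\,\mathrm E_\Pi\|\hat f-f\|_p^p+(1-w)\,\mathrm E_{\Pi'}\|\hat f-f\|_p^p}{\delta_n^p}\ge(1-\epsilon)\min_t\big\{w\,\mathrm E|\xi-t|^p+(1-w)\,\mathrm E|\xi'-t|^p\big\}-o(1).$$

## 4. Examples

An odd polynomial of degree at most $k$, with $k$ odd, has at most $(k-1)/2$ positive zeros. So $T$ is optimal if $(D-T)/S$ reaches its maximal modulus with alternating signs at $(k+3)/2$ positive points.

**Example 4.1.** Let $p=4$, $k=1$ and $T(y)=16y$. With $v=y-1/y$ we get $(D-T)/S=4v/(v^2+8)$, whose extreme values are $\pm1/\sqrt2$. Hence $\lambda_{4,1}=(1+\sqrt2)^{1/2}$. Using the value of $C_4$ from [11], Theorem 1.1 reads as follows.

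| Range of $\gamma$ | Selection | Aggregation |
|---|---|---|
| $\frac s{2s+d}<\gamma<\frac{3s}{6s+2d}$ | $1$ | $1$ |
| $\frac{3s}{6s+2d}<\gamma<\gamma_*$ | $(1+\sqrt2)^{1/2}\approx1.554$ | $(1+2/\sqrt3)^{1/4}\approx1.212$ |
| $\gamma>\gamma_*$ | $\infty$ | $\infty$ |

**Example 4.2.** Let $p=6$, $k=3$ and $T(y)=\frac{512}5y^3$. With $v=y+1/y\ge2$ we get
$$\frac{D-T}S=\frac{6v^2-216/5}{v^3+12v}.$$
The extreme values are $-3/5$ at $v=2$ and $3/5$ at $v=6$. Hence $\lambda_{6,3}=2^{1/3}$. The selection constant equals $1$ for $\gamma<\gamma_5$ and $2^{1/3}$ for $\gamma_5<\gamma<\gamma_3$. When $r>6$ it takes a third, strictly larger, finite value for $\gamma_3<\gamma<\gamma_*$.

## 5. Proofs

### 5.1. Proof of the main results

**Proof of Theorem 1.1.**

*Part 1.* Take the linear estimator $n^{-1}\sum_iY_iV_J(\cdot,X_i)$ with $B^J\asymp n^{1/(2s+d)}$. By (3) and Rosenthal's inequality, its error is $O_P(n^{-\gamma_\infty})$ uniformly over $\mathcal B$. Thus $\kappa^*(\gamma)=0$. Selecting the function closest to this estimator gives $\lambda^*(\gamma)\le1$. The choice $g_1=g_2=1$, $f=0$ gives $\lambda^*(\gamma)\ge1$.

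*Part 2.* The upper bounds follow from Propositions 3.2 and 3.3, applied with a slightly larger exponent.

For the lower bounds we first choose $L$. If $k<\lfloor p\rfloor$, then $\gamma>\gamma_{k+1}$, and we take $L=\max(k,2)$. If $k=\lfloor p\rfloor$, we take $L\ge\max(k,2)$ so large that $\gamma_{L+1}<\gamma$. In both cases $\gamma>\gamma_{L+1}$. By Proposition 2.1, $\lambda_{p,L}=\lambda_{p,k}$ and $\kappa_{p,L}=\kappa_{p,k}$.

Let $K<\lambda_{p,L}$. Choose $\xi\sim_L\xi'$ for which both ratios in the definition of $\lambda_{p,L}$ exceed $K$. Apply Proposition 3.4 with a small $\epsilon$, and take the dictionary $\{\delta_n,-\delta_n\}$. By property 2, the rule in (1) must choose $\delta_n$ under $\Pi$ and $-\delta_n$ under $\Pi'$, with probability tending to one. This contradicts property 1.

Now let $K<\kappa_{p,L}$. We claim that there are $\xi\sim_L\xi'$, reals $z,z'$ and $w\in[0,1]$ with
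$$\min_t\big\{w\,\mathrm E|\xi-t|^p+(1-w)\,\mathrm E|\xi'-t|^p\big\}>K^p\big\{w\,\mathrm E|\xi-z|^p+(1-w)\,\mathrm E|\xi'-z'|^p\big\}.\tag{7}$$
If $K<1$, take $\xi=\xi'$ non-constant and $z=z'$ equal to its $p$-mean. If $K\ge1$, take $\xi,\xi',z,z'$ for which both ratios in the definition of $\kappa_{p,L}$ exceed $K$. By convexity, the derivatives at zero of $\mathrm E|\xi-t|^p$ and $\mathrm E|\xi'-t|^p$ then have opposite signs. For a suitable $w$ the minimum in (7) is therefore attained at $t=0$, and (7) follows.

Suppose that $\hat f$ satisfies (1) for the dictionary $\{\delta_nz,\delta_nz'\}$. Truncating $\hat f$ at $\pm C\delta_n$ does not increase its loss, and makes that loss $O(\delta_n)$. By property 2,
$$\delta_n^{-p}\,\mathrm E_\Pi\|\hat f-f\|_p^p\le K^p\big(\mathrm E|\xi-z|^p+C_z\epsilon\big)+o(1),$$
and similarly under $\Pi'$. For small $\epsilon$ this contradicts (7) and property 3.

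*Part 3.* If $p\le2$, let $f_1=cn^{-1/2}$. If $p>2$, let $f_1=cn^{-1/2}\psi_{J,1}$ with $B^J\asymp n^{1/\{2(s-d/r)+d\}}$. In the second case, (4) gives $\|f_1\|_r\le CcB^{-Js}$ and $\|f_1\|_\infty\le Cc$, and $V_{J'}f_1=f_1$ for $J'>J$.

In both cases $f_1\in\mathcal B$ for small $c$, and $\|f_1\|_p\asymp n^{-\gamma_*}$. The Kullback–Leibler divergence between the data laws for $0$ and $f_1$ is $n\|f_1\|_2^2/(2\sigma_\varepsilon^2)=O(1)$. For the dictionary $\{0,f_1\}$, (1) with any finite $K$ would give a consistent test between these laws. This is impossible. ∎

**Proof of Theorem 1.2.**

*Part 1.* Put $n_2=\lfloor n/\ln n\rfloor$, and let $g_\tau$ be the estimator $\hat f_\tau$ computed from the first $n-n_2$ observations. The number of sets $\tau$ is polynomial in $n$. By (3), $\|g_\tau\|_\infty\le Cn\max_i|Y_i|$.

If one of these observations has $|Y_i|>n$, output $g_\emptyset=0$. Otherwise apply Proposition 3.2 or 3.3 to the last $n_2$ observations, with a slightly larger exponent and a slightly smaller constant $K'<K$. Truncate the aggregate at $\pm R$. The loss of the resulting $\tilde f$ is at most polynomial in $n$, so the exceptional events are negligible. For every fixed $\tau$,
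$$\big(\mathrm E\|\tilde f-f\|_p^p\big)^{1/p}\le K'\big(\mathrm E\|g_\tau-f\|_p^p\big)^{1/p}+o(n^{-\gamma}).\tag{8}$$

It remains to compare $g_\tau$ with $\hat f_\tau$ for the $\tau$ that attains $\mathcal O_n(f)$. We may assume $\tau\ne\emptyset$. Let $J=\max\tau$, $N=B^{Jd}\le n$ and $\sigma^2=N/n$. The kernel $W_\tau$ of $\hat f_\tau$ has spectral multipliers in $[0,1]$. Hence $|W_\tau|\le CN$ and $\|W_\tau(x,\cdot)\|_2^2\le CN$. Also $\|W_\tau(x,\cdot)\|_2^2\ge cN$ once $J$ exceeds a constant.

The summands $Y_iW_\tau(x,X_i)$ thus have $q$th absolute moments at most $CN^{q-1}$ for $q\ge2$. Rosenthal's inequality with $q=\max(p,2)$ yields
$$\big(\mathrm E|g_\tau(x)-\hat f_\tau(x)|^q\big)^{1/q}\le C(n_2/n)^{1/q}\sigma.\tag{9}$$

Let $Z=\hat f_\tau(x)-\mathrm E\hat f_\tau(x)$. Then $\mathrm EZ^4\le C\sigma^4$, and $\mathrm EZ^2\ge c\sigma^2$ once $J$ exceeds a constant. In that case
$$\mathrm E|\hat f_\tau(x)-f(x)|\ge\tfrac12\mathrm E|Z|\ge\tfrac12(\mathrm EZ^2)^{3/2}(\mathrm EZ^4)^{-1/2}\ge c\sigma.$$
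In all cases, therefore, $\sigma\le C(\mathcal O_n(f)+n^{-1/2})$. Together with (8) and (9), this proves (2). The last assertion follows from $\lambda_{p,p-1}=1$ and $\gamma_{p-1}\le\gamma_*$.

*Part 2.* If $p$ is even, let $L=p-2$. Otherwise choose $L\ge2$ with $\gamma_{L+1}<\gamma$. Take $\xi_0$ from Proposition 2.1(4) with $k=L$, and an independent uniform sign $e$. Put $\xi=1+\xi_0$ and $\xi'=1+e\xi_0$.

Then $\xi\sim_L\xi'$, both have mean 1, and their $p$-means are 0 and 1. By strict convexity, there is $K_0>1$ with
$$\min_t\big\{\mathrm E|\xi-t|^p+\mathrm E|\xi'-t|^p\big\}=K_0^p\big\{\mathrm E|\xi|^p+\mathrm E|\xi'-1|^p\big\}.$$

Use the priors of Proposition 3.4. The choices $\tau=\emptyset$ and $\tau=\{0\}$ give
$$\mathcal O_n(f)\le\|f\|_p,\qquad\mathcal O_n(f)\le\|f-\delta_n\|_p+\|V_0f-\delta_n\|_p+Cn^{-1/2}.$$
Apply the first bound under $\Pi$ and the second under $\Pi'$. By property 2, inequality (2) would imply
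$$\delta_n^{-p}\big\{\mathrm E_\Pi\|\tilde f-f\|_p^p+\mathrm E_{\Pi'}\|\tilde f-f\|_p^p\big\}\le K^p\big\{\mathrm E|\xi|^p+\mathrm E|\xi'-1|^p+C\epsilon\big\}+o(1).$$
For $1<K<K_0$ and small $\epsilon$, this contradicts property 3 with $w=1/2$. ∎

### 5.2. Proofs of the auxiliary results

We begin with a way of correcting moments.

**Lemma 5.1.** *Let $\nu_1,\dots,\nu_m$ be compactly supported finite measures of equal mass, and let $a>0$. There are positive measures $\rho_l$ on $\{0,a,\dots,La\}$ such that the measures $\nu_l+\rho_l$ have the same moments of orders $0,\dots,L$. Their common mass is at most*
$$C_{L,m}\sum_l\sum_{j=1}^La^{-j}|\nu_ly^j-\nu_1y^j|.$$

**Proof.** Inverting a Vandermonde matrix gives signed measures $\varsigma_l$ on this set with the same moments of orders $0,\dots,L$ as $\nu_1-\nu_l$. Their total variations satisfy the stated bound. Take $\rho_l=\varsigma_l+\sum_{l'}|\varsigma_{l'}|$. ∎

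**Proof of Proposition 2.1.**

*Part 1.* For small $c>0$, the continuous function $(D(y)-cy)/S(y)$ has modulus less than 1 everywhere and vanishes at infinity. Hence $\theta_{p,k}<1$.

Let $T$ be optimal and $\xi\sim_k\xi'$, so that $\mathrm ET(\xi)=\mathrm ET(\xi')$. If this number is non-positive, then $\mathrm ED(\xi)\le\theta_{p,k}\mathrm ES(\xi)$. Otherwise $-\mathrm ED(\xi')\le\theta_{p,k}\mathrm ES(\xi')$. This proves the upper bound on $\lambda_{p,k}$.

The pair $\xi=\xi'=0$ gives $\lambda_{p,k}\ge1$. Now let $0\le\theta<\theta_{p,k}$. By compactness in the space of polynomials, there is a finite set on which no $T$ of degree at most $k$ satisfies $|D-T|\le\theta S$. By the Hahn–Banach theorem, some signed measure $\rho$ on this set annihilates these polynomials and satisfies $\rho D>\theta|\rho|S$.

Let $\xi$ have law proportional to $\rho_++\check\rho_-$. Its odd moments up to order $k$ vanish, so $\xi\sim_k-\xi$. Moreover $\mathrm ED(\xi)>\theta\,\mathrm ES(\xi)$. Hence $\lambda_{p,k}^p>(1+\theta)/(1-\theta)$.

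*Part 2.* Suppose that $\|\xi\|_p>C_p\|\xi-z\|_p$ with $z>0$. The interval $\{t:\|\xi-t\|_p\le C_p\|\xi-z\|_p\}$ contains $z$ and $\mathrm E\xi$, but not 0. So $\mathrm E\xi>0$. The corresponding inequality for $\xi'$ forces $\mathrm E\xi'<0$. Thus $\kappa_{p,1}\le C_p$. Conversely, $\xi\sim_2-\xi$ for every bounded centred $\xi$, and taking $z'=-z$ gives $\kappa_{p,2}\ge C_p$.

*Part 3.* Monotonicity is clear. Taking $\xi=\xi'$ non-constant and $z,z'\to0$ shows that $\kappa_{p,k}\ge1$.

Let $k>\lfloor p\rfloor$ and $\xi\sim_{\lfloor p\rfloor}\xi'$. Apply Lemma 5.1 with $L=k$, and let $a\to\infty$. The added measures have mass $O(a^{-\lfloor p\rfloor-1})$, so their $p$th moments tend to zero. After normalization we obtain pairs with $k$ equal moments whose ratios converge to those of $(\xi,\xi')$.

*Part 4.* The function $D$ is a polynomial of degree at most $k$ exactly when $p$ is even and $k\ge p-1$. The same is true of $\Phi$. By Part 1, this settles the claim for $\lambda_{p,k}$.

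If $p$ is even and $k\ge p-1$, variables $\xi\sim_k\xi'$ have the same $p$-mean, so $\kappa_{p,k}=1$. Otherwise, some finitely supported signed measure $\rho$ annihilates the polynomials of degree at most $k$ and has $\rho\Phi\ne0$. A variable with law proportional to $\rho_++\check\rho_-$ has vanishing odd moments up to order $k$ and a non-zero $p$-mean. Rescaling it gives $\xi_0$. The pair $(-\xi_0,\xi_0)$, with $z=1$ and $z'=-1$, shows that $\kappa_{p,k}>1$.

*Part 5.* We treat both constants together. Suppose that the values at orders $k-1$ and $k$ are equal, say to $K$. By Parts 1, 2 and 4, $1<K<\infty$. Put
$$H(y)=|y-t|^p-K^p|y-z|^p,\qquad H'(y)=|y-t'|^p-K^p|y-z'|^p.$$
For selection, $(t,z,t',z')=(-1,1,1,-1)$. For aggregation, $t=t'=0$ and $z'<0<z$.

*Step 1: an extremality property.* We claim that
$$\xi\sim_{k-1}\xi',\quad\mathrm EH(\xi)\ge0,\quad\mathrm EH'(\xi')\ge0\qquad\Longrightarrow\qquad\mathrm EH(\xi)=\mathrm EH'(\xi')=0.\tag{10}$$
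By symmetry, suppose that $\mathrm EH(\xi)>0$. For selection, the equal mixture of $\xi$ and $-\xi'$, paired with its negative, has both ratios above $K$. For aggregation, $\|\xi'-t'\|_p$ is strictly increasing for $t'\ge0$. Moving $t=t'$ slightly to the right makes both inequalities strict, and a translation restores $t=0$. In either case we contradict the definition of $K$ at order $k-1$.

*Step 2: an extremal pair exists.* Take a maximizing sequence at order $k$. For selection, the $p$th moments are bounded because the ratios stay away from 1. For aggregation, rescale so that $\max(\|\xi\|_p,\|\xi'\|_p)=1$; then $z$ and $z'$ are bounded.

Along a subsequence, $z$ and $z'$ converge and the laws converge weakly to $\nu,\nu'$. Moments of order less than $p$ converge too. Let $\beta,\beta'\ge0$ be the amounts of $p$th absolute moment lost in the limit. The same amounts are lost from the $p$th moments about any bounded centre, because $|y-z|^p-|y|^p=O(1+|y|^{p-1})$. Therefore
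$$\nu H\ge(K^p-1)\beta,\qquad\nu'H'\ge(K^p-1)\beta'.\tag{11}$$

For aggregation we must check that the limits $z,z'$ are non-zero. If $z=0$, then (11) forces $\nu$ to be the point mass at 0, and $\beta=0$. Since $2\le k-1<p$, the second moments of $\nu$ and $\nu'$ agree. So $\nu'$ is also the point mass at 0, and (11) gives $\beta'=0$. This contradicts the normalization. The case $z'=0$ is symmetric.

By Richter's theorem [21], finitely many integrals with respect to a probability measure can be reproduced by a finitely supported one. We may thus assume that $\nu,\nu'$ are finitely supported, keeping their first $k$ moments and the integrals in (11). Now (10) gives $\nu H=\nu'H'=0$, and so $\beta=\beta'=0$. As no $p$th moment is lost, the $k$th moments of $\nu$ and $\nu'$ also agree.

Finally, $\nu\ne\nu'$. Indeed $\nu|y-z|^p<\nu|y-t|^p$ and $\nu'|y-z'|^p<\nu'|y-t'|^p$. For selection these two inequalities are directly incompatible for a single measure. For aggregation they are incompatible by convexity.

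*Step 3: a perturbation.* The non-zero measure $\nu-\nu'$ annihilates the polynomials of degree at most $k$. Hence it has $k+2$ atoms of alternating signs. Choose $k+1$ consecutive ones among these so that the rightmost is negative. Let $-\rho$ be the divided difference of order $k$ at the chosen points, viewed as a signed measure.

Then $\rho$ has the signs of $\nu-\nu'$ at these points, and it annihilates the polynomials of degree less than $k$. For small $\epsilon>0$, both $\nu-\epsilon\rho$ and $\nu'+\epsilon\rho$ are probability measures. Applying (10) to the pairs $(\nu-\epsilon\rho,\nu')$ and $(\nu,\nu'+\epsilon\rho)$ gives
$$\rho H\ge0\ge\rho H'.\tag{12}$$

The difference $H-H'$ is a positive multiple of $G(y)=|y-z'|^p-|y-z|^p$. Since $k$ is odd, $G^{(k)}$ is a positive multiple of
$$|y-z'|^{p-k}\operatorname{sgn}(y-z')-|y-z|^{p-k}\operatorname{sgn}(y-z).$$
This function is non-negative. It is positive on $(z',z)$, and everywhere if $k<p$.

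A divided difference is the integral of the $k$th derivative against a B-spline, which is positive between the extreme nodes. So $\rho G<0$, contradicting (12), unless $k=p$ and all nodes lie on one side of $(z',z)$. In that remaining case $\rho G=0$, and (12) gives $\rho H=0$. But $H$ then agrees at the nodes with a polynomial of exact degree $k$, whose leading coefficient is $\pm(1-K^p)$. Hence $\rho H\ne0$, a contradiction. ∎

**Proof of Lemma 2.2.** Suppose first that the first $k$ moments of the $\nu_l$ agree. Consider the compact intervals
$$\Big\{t:\ \nu_l|y-t|^p\le\kappa_{p,k}^p\min_z\nu_l|y-z|^p\Big\},\qquad l=1,\dots,m.$$
If two of them were disjoint, placing the origin strictly between them would contradict the definition of $\kappa_{p,k}$. Pairwise intersecting intervals have a common point, and this point is the required $t$.

In general, apply this argument to the measures $\nu_l+\rho_l$ of Lemma 5.1 with $L=k$. Drop $\rho_l$ on the left, and use $|y-z_l|\le(k+1)a$ on the support of $\rho_l$ on the right. ∎

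**Proof of Lemma 2.3.** We may assume that $W$ has $p$-mean zero, so that $\mathrm E\Phi(W)=0$. Let $\hat t$ be the empirical minimizer, and put
$$\Sigma=m^{-1}\sum_l|W_l|^p,\qquad\bar\Phi=m^{-1}\sum_l\Phi(W_l).$$
The triangle inequality gives $|\hat t|\le2\Sigma^{1/p}$. By convexity,
$$m^{-1}\sum_l|W_l-\hat t|^p\ge\Sigma-2p\,\Sigma^{1/p}|\bar\Phi|.$$
With $p'=p/(p-1)$, the Marcinkiewicz–Zygmund inequality gives
$$\|\bar\Phi\|_{p'}\le Cm^{-1/\max(p,2)}\|W\|_p^{p-1}.$$
Take expectations and apply Hölder's inequality. ∎

**Proof of Proposition 3.1.** Write $\Delta=\Delta(f)$, $N=B^{Jd}$, $\sigma^2=N/n'$ and $v=V_Jf-g$.

*Bias.* We have $\mu(A)\le(\Delta/a)^p$ and $B^{-Js}\le n^{-\eta_0}\delta(a/\delta)^{1-p/r}$. Hence
$$\|1_A(f-V_Jf)\|_p\le RB^{-Js}\mu(A)^{1/p-1/r}\le Rn^{-\eta_0}\Delta.$$
Since $\mathrm EU=I(V_Jf)$, Hölder's inequality gives
$$|\mathrm EU-I(f)|\le Cn^{-\eta_0}\Delta^p.\tag{13}$$
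The function $w=1_A\max(a,|v|)$ also satisfies $\|w\|_p\le C\Delta$.

*Variance.* The centred fields $Z_l=\hat f^{(l)}-V_Jf$ are independent. Their covariance is bounded in modulus by $C\sigma^2\Gamma(x,x')$, where
$$\Gamma(x,x')=N^{-1}\Big\{1+\int|V_J(x,\cdot)V_J(x',\cdot)|\,d\mu\Big\}.$$
By (3), $\Gamma\le C$ and $\int\Gamma(x,\cdot)\,d\mu\le C/N$. Interpolating between $L^1\to L^\infty$ and $L^2\to L^2$, we obtain for $i\ge1$ and $1\le q\le2$
$$\iint|b(x)b(x')|\,\Gamma(x,x')^i\,d\mu\,d\mu\le CN^{-2(1-1/q)}\|b\|_q^2.\tag{14}$$

Expand the product in $U$. Then $U-\mathrm EU$ is a sum of terms $\int b_i\,Z_{l_1}\cdots Z_{l_i}\,d\mu$ with $1\le i\le j$, distinct indices $l_1,\dots,l_i$, and $b_i=1_A\,\omega\,a^{p-j}v^{j-i}$.

Let $\alpha\in[p/2,p]$ satisfy $\alpha\ge j-i$. Then $|b_i|\le a^{p-i-\alpha}w^\alpha$. By (14) with $q=p/\alpha$, the standard deviation of such a term is at most
$$C\sigma^iN^{-(p-\alpha)/p}a^{p-i-\alpha}\Delta^\alpha\le C\Big(\frac\sigma a\Big)^i\Big(\frac{a^p}{\delta^pN}\Big)^{(p-\alpha)/p}\Delta^p.$$

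We use the two values $\alpha=p$ and $\alpha=p-ip/(2k)$. The second is admissible: the inequality $p-ip/(2k)\ge k-i$ is linear in $i$, and holds at $i=0$ and at $i=k$. It follows that
$$(\operatorname{Var}U)^{1/2}\le C\Delta^p\sum_{i=1}^k\chi^i,\qquad\chi=\frac\sigma a\min\Big\{1,\frac{a^p}{\delta^pN}\Big\}^{1/(2k)}.$$

By the choice of $J$, we have $\chi\le C(\ln n)^{1/2}n^{F(x)+\eta_0d/(2s)}$, where
$$F(x)=\frac{y(x)-1}2+\gamma-x+\frac1{2k}\min\{0,\,px-y(x)\}.$$
The function $F$ is affine on $[0,x_*]$ and decreasing afterwards. Its values at the endpoints are
$$F(0)=\frac12\Big(\frac\gamma{\gamma_k}-1\Big)<0,\qquad F(x_*)=\frac12\Big(\gamma\,\frac{2(s-d/r)+d}{s-d/r+d/p}-1\Big)<0.$$
For small $\eta_0$, therefore, $\chi$ is bounded by a negative power of $n$, uniformly in $a\ge\delta$.

By (13) and Chebyshev's inequality, there is $\eta>0$ such that $|U-I(f)|\le n^{-\eta}\Delta^p$ with probability at least $3/4$ for large $n$. Hoeffding's inequality for the median of the independent groups completes the proof. ∎

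**Proof of Proposition 3.2.** Fix $\theta_{p,k}<\theta'<\theta<1$, and put $v=f-g$. Where $u\ne0$,
$$|f-g_i|^p-|f-g_{i'}|^p=|u|^pD(v/u),\qquad|f-g_i|^p+|f-g_{i'}|^p=|u|^pS(v/u).$$
On $\{|u|>\delta\}$ we use $|D-T|\le\theta'S$. On the complement we use $|D|\le\theta'S+C$, which holds because $D/S$ vanishes at infinity. Thus (5) differs from $\mathcal L_i-\mathcal L_{i'}$ by at most $\theta'(\mathcal L_i+\mathcal L_{i'})+C\delta^p$.

Each of the $O(\ln n)$ functionals in (5) has $\Delta(f)^p\le C(\delta^p+\mathcal L_i+\mathcal L_{i'})$. By Proposition 3.1 and a union bound, with high probability all pairs satisfy
$$|\hat T_{ii'}-(\mathcal L_i-\mathcal L_{i'})|\le\theta(\mathcal L_i+\mathcal L_{i'})+C\delta^p.$$

Let $i^*$ minimize $\mathcal L_i$. If $M=2$, then $\hat T_{\hat\imath i^*}\le0$, and so
$$\mathcal L_{\hat\imath}\le\frac{1+\theta}{1-\theta}\mathcal L_{i^*}+C\delta^p.$$
In general $\hat T_{\hat\imath i^*}\le\max_{i'}\hat T_{i^*i'}\le2\theta\mathcal L_{i^*}+C\delta^p$, which gives
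$$\mathcal L_{\hat\imath}\le\Big(2\,\frac{1+\theta}{1-\theta}-1\Big)\mathcal L_{i^*}+C\delta^p.$$
Take $\theta$ close to $\theta_{p,k}$ and use Proposition 2.1(1). ∎

**Proof of Proposition 3.3.** Write $\kappa=\kappa_{p,k}$, and choose $\epsilon>0$ with $(1+\epsilon)(\kappa^p+\epsilon)\le K^p$. Choose $m$ so that the factor in Lemma 2.3 is at least $(1+\epsilon)^{-1}$.

Let $f^\circ\in\mathcal N$ satisfy $\|f^\circ-f\|_p\le n^{-\eta}\delta$. As in (13), $|I(f^\circ)-I(f)|\le Cn^{-\eta}\Delta(f)^p$. Only polynomially many functionals enter the definition of $\mathcal P$. By Proposition 3.1, $f^\circ\in\mathcal P$ with high probability. It is therefore enough to show that the infimum of (6) is at most $C\delta^p$ whenever $\mathcal P\ne\emptyset$.

*Step 1: $m$ functions at a time.* Take $h_1,\dots,h_m\in\mathcal P$ and any tuple $(i_1,\dots,i_m)$. Put
$$\Sigma_1=\inf_{t\in L^p}\sum_l\|h_l-t\|_p^p,\qquad\Sigma_2=\sum_l\|h_l-g_{i_l}\|_p^p.$$
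We claim that, for small $\epsilon'$ and large $n$,
$$\Sigma_1\le(\kappa^p+\epsilon)\Sigma_2+C\delta^p.\tag{15}$$

By the triangle inequality, both $\|h_l-g\|_p^p$ and $\sum_Aa^p\mu(A)$ are at most $C(\Sigma_1+\Sigma_2)$, with $C$ independent of $\epsilon'$. For a set $A$ of the partition, let $\nu_l$ be the image of $\mu|_A$ under $h_l-g$. Since all $h_l$ belong to $\mathcal P$,
$$a^{p-j}|\nu_ly^j-\nu_1y^j|\le Cn^{-\eta/2}(\Sigma_1+\Sigma_2+\delta^p),\qquad j\le k.$$

Apply Lemma 2.2 with $z_l=z_l^A$, and call the resulting number $t_A$. On each $A$ set $t=g+t_A$ and $\tilde g_l=g+z_l^A$. On $\{|z|_\infty\le\delta\}$ set $t=\tilde g_l=g$. Summing over the $O(\ln n)$ sets, and using $\kappa\ge1$, we get
$$\Sigma_1\le\kappa^p\sum_l\|h_l-\tilde g_l\|_p^p+o(1)(\Sigma_1+\Sigma_2+\delta^p).$$
Furthermore,
$$\|\tilde g_l-g_{i_l}\|_p\le\delta+C\epsilon'(\Sigma_1+\Sigma_2)^{1/p}.$$
Minkowski's inequality now gives
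$$\Sigma_1^{1/p}\le\kappa\Sigma_2^{1/p}+(C\epsilon'+o(1))(\Sigma_1+\Sigma_2)^{1/p}+C\delta,$$
and (15) follows.

*Step 2: all of $\mathcal P$.* The set $\mathcal P$ is finite, and the expression in braces in (6) is convex in $t$. By the minimax theorem, the infimum of (6) equals
$$\max_\pi\Big\{\inf_t\mathrm E_{h\sim\pi}\|t-h\|_p^p-K^p\,\mathrm E_{h\sim\pi}\min_i\|g_i-h\|_p^p\Big\},$$
where $\pi$ ranges over the probability measures on $\mathcal P$.

Draw $h_1,\dots,h_m$ independently from $\pi$, and let $g_{i_l}$ be a dictionary element closest to $h_l$. The infima over $t$ can be computed separately at each point of the sphere. Lemma 2.3 and (15) give
$$\inf_t\mathrm E_\pi\|t-h\|_p^p\le\frac{1+\epsilon}m\,\mathrm E\Sigma_1\le K^p\,\mathrm E_\pi\min_i\|g_i-h\|_p^p+C\delta^p.$$
So the infimum of (6) is at most $C\delta^p$. ∎

**Proof of Proposition 3.4.** Since $L\ge2$ and $s>d/6$, we have $\gamma_{L+1}<\min(s/d,1/2)$. Choose $\gamma'$ with $\gamma_{L+1}<\gamma'<\min(\gamma,s/d,1/2)$, and put $\delta_n=n^{-\gamma'}$. Take $N\asymp n^y$ with $y$ slightly smaller than $\gamma'd/s$. Then $0<y<1$, and
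$$\delta_nN^{s/d}\to0,\qquad N\,(n\delta_n^2/N)^{L+1}\to0.\tag{16}$$
The second relation is where $\gamma'>\gamma_{L+1}$ is used.

Cover all but $\epsilon/2$ of the sphere by finitely many disjoint closed coordinate cubes. Subdivide them into $N$ cubes of side of order $N^{-1/d}$. Rescaling a fixed bump function gives smooth $\phi_1,\dots,\phi_N$ with values in $[0,1]$ and disjoint supports, such that
$$\mu(\operatorname{supp}\phi_l)\le C/N,\qquad\|\phi_l\|_{C^m}\le C_mN^{m/d},\qquad\mu\Big\{\sum_l\phi_l\ne1\Big\}\le\epsilon.$$

Let $\Pi$ be the law of
$$f=\delta_n\Big\{\mathrm E\xi+\sum_l(\xi_l-\mathrm E\xi)\phi_l\Big\},$$
where the $\xi_l$ are independent copies of $\xi$. Define $\Pi'$ in the same way from $\xi'$. By (3) and (4) with $m\ge s$,
$$\|f-V_Jf\|_\infty\le C\delta_n\min\big\{1,(N^{1/d}B^{-J})^m\big\}\le C\delta_nN^{s/d}B^{-Js}.$$
By (16), both priors are supported on $\mathcal B$ for large $n$. The random parts of $\delta_n^{-p}\|f-\delta_nz\|_p^p$ and of $\delta_n^{-1}V_0f(x)$ are sums of $N$ independent terms of size $O(1/N)$. This proves property 2.

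For property 1, subtract the common mean, so that we may assume $\mathrm E\xi=0$. Since $y<1$, Chernoff's bound shows that, with probability tending to one, every support contains at most $Cn/N$ design points. Condition on such a design.

The cells are then independent. In cell $l$ a sufficient statistic has law $N(b_l\xi_l,1)$, where
$$b_l^2=\sigma_\varepsilon^{-2}\delta_n^2\sum_i\phi_l(X_i)^2\le Cn\delta_n^2/N\to0.$$
Let $q_l,q_l'$ be the densities of the two mixtures with respect to $N(0,1)$. Jensen's inequality gives $q_l\ge e^{-Cb_l^2}$. The Hermite expansion gives
$$\int(q_l-q_l')^2\,dN(0,1)=\sum_{j>L}\frac{b_l^{2j}}{j!}\big(\mathrm E\xi^j-\mathrm E\xi'^j\big)^2\le Cb_l^{2L+2}.$$
By (16), the sum over the cells of the $\chi^2$ divergences tends to zero. This proves property 1.

For property 3, we may truncate $\hat f$ at $\pm C\delta_n$. Let $x$ satisfy $\phi_l(x)=1$, so that $f(x)=\delta_n\xi_l$. Changing $\xi_l$ alone changes the conditional law of the data by $O(b_l)$ in total variation.

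Let $P_\Pi$ be the law of the data under $\Pi$. Under $\Pi$, the joint law of $\xi_l$ and the data is within $o(1)$ of $\mathrm{law}(\xi)\otimes P_\Pi$. Under $\Pi'$, by property 1, it is within $o(1)$ of $\mathrm{law}(\xi')\otimes P_\Pi$. Both statements are uniform in $l$.

The weighted risk at $x$, divided by $\delta_n^p$, is therefore at least
$$\min_t\big\{w\,\mathrm E|\xi-t|^p+(1-w)\,\mathrm E|\xi'-t|^p\big\}-o(1).$$
Such points $x$ have measure at least $1-\epsilon$, and integration over them completes the proof. ∎
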